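# When Early Stopping Is Exactly Optimal in Wasserstein Fair Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on a weighted sum of pairwise Wasserstein-1 distances between group score distributions. The descent starts from the Bayes score and runs in continuous time, in function space, on the population. Suppose that the sensitive attribute is an input, that the initial scores have bounded densities, and that pairs of groups are weighted by the product of their sizes. We prove that at every time $t$ and every threshold, the current classifier exactly minimizes cost-sensitive error plus $t$ times disparity, over all classifiers. Exact parity is reached by time one. We also determine all positive weights for which this optimality holds. For demographically blind scores with two groups, under a no-atom condition, we construct the descent and show that it converges to parity without widening the gap at any threshold. It is optimal at all times and thresholds whenever any family of blind scores is.

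## 1 INTRODUCTION

A common way to make a model fair is to train it without constraints, descend a fairness penalty, and stop once the disparity is acceptable. Jiang et al. (2019) used this recipe to make scores fair at every decision threshold. They measured unfairness by the sum of Wasserstein-1 distances between groups, called SPDD. They left the optimal trade-off for SPDD open, analyzed an upper bound in its place, and suggested early stopping as a practical control.

Later work has described optimal fair predictors in many settings. To our knowledge, it has not shown that descending this penalty finds them. There are reasons for doubt. The penalty is neither smooth nor convex, and its gradient ignores the labels. Even for least squares, early stopping in general matches explicit regularization only approximately (Ali et al., 2019).

We show that for the Wasserstein-1 penalty the match can be exact, so that a single run traces the error–disparity frontier of every threshold at once.

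* **With the sensitive attribute** and bounded score densities, this holds for any number $K$ of groups when pairs are weighted by the product of their sizes $p_a$. For unweighted SPDD, it holds for all such distributions if and only if $(K-3)\max_a p_a\le (K-1)\min_a p_a$. For all positive weights, the descent reaches the optimal fair score in finite time, and its excess squared error is always within a factor 4 of the frontier (Theorem 1).
* **Without the sensitive attribute**, for two groups and under a no-atom condition, the descent always converges to parity. It is exactly optimal if and only if the optimal fair classifiers for different thresholds are nested. When they are not, no family of scores is optimal at all penalty levels and thresholds (Theorem 2).

With the sensitive attribute, we also solve the trade-off between prediction changes and SPDD that Jiang et al. posed, and we give a generalization bound for the whole path. Our results concern unrestricted score functions. We make no claim about descent in the parameters of a logistic model.

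## 2 STRONG DEMOGRAPHIC PARITY AND ITS GRADIENT

Let $X$ be the features, $Y\in\{0,1\}$ the class, and $A\in[K]$ the group, with $p_a=\mathbb P(A=a)>0$. The model input is $Z=(X,A)$ in the *aware* case and $Z=X$ in the *blind* case. Let $\eta=\mathbb P(Y=1\mid Z)$. Classifiers $g\in\{0,1\}$ and scores $S\in[0,1]$ are possibly randomized functions of $Z$. We write $S_a$ for the law of $S$ in group $a$.

Fix symmetric weights $w_{ab}>0$ and define

$$
\mathrm{DD}(g)=\sum_{a<b}w_{ab}\big|\mathbb E[g\mid A=a]-\mathbb E[g\mid A=b]\big|,
$$

$$
D(S)=\int \mathrm{DD}(\mathbf 1_{S>\tau})\,d\tau=\sum_{a<b}w_{ab}\,\mathcal W_1(S_a,S_b).
$$

Strong demographic parity (SDP) means $D(S)=0$. Constant weights give SPDD, up to scale.

The threshold $\tau$ is the Bayes threshold for the cost-sensitive error

$$
R_\tau(g)=\tau\,\mathbb P(g=1,Y=0)+(1-\tau)\,\mathbb P(g=0,Y=1)=\text{const}+\mathbb E[(\tau-\eta)g].
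$$

We call $S$ **$\lambda$-optimal** if, for every $\tau\in[0,1]$, the classifier $\mathbf 1_{S>\tau}$ minimizes $R_\tau+\lambda\,\mathrm{DD}$ over all classifiers. At each threshold, no classifier that is at least as fair then has smaller error. Integrating over $\tau$ shows that $S$ also minimizes

$$
\tfrac12\mathbb E(S-Y)^2+\lambda D(S).\tag{1}
$$

**Gradient trajectories.** Let

$$
\Delta_{ab}=\frac{\mathbb P(A=a\mid Z)}{p_a}-\frac{\mathbb P(A=b\mid Z)}{p_b}.
$$

The gap between groups $a$ and $b$ at threshold $\tau$ is $\mathbb E[\Delta_{ab}\mathbf 1_{S>\tau}]$. If $\varphi'$ is the sign of this gap, then $\mathcal W_1(S_a,S_b)=\mathbb E[\Delta_{ab}\varphi(S)]$. Differentiating through the optimal potential $\varphi$ gives the $L^2$ gradient $\Delta_{ab}\varphi'(S)$.

Let $\operatorname{Sign}(y)=\{y/|y|\}$ for $y\ne0$, and $\operatorname{Sign}(0)=[-1,1]$. A **trajectory** is a jointly measurable family $(S_t)_{t\ge0}$ of real functions of $Z$ such that $S_0=\eta$, each $S_t$ has an atomless law, and almost every path is absolutely continuous with

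$$
\dot S_t=-\sum_{a<b}w_{ab}\,\Delta_{ab}\,\sigma_{ab}(t,S_t)\quad\text{for a.e. }t.\tag{2}
$$

Here the $\sigma_{ab}=-\sigma_{ba}$ are Borel functions with $\sigma_{ab}(t,\tau)\in\operatorname{Sign}\mathbb E[\Delta_{ab}\mathbf 1_{S_t>\tau}]$. Any choice is allowed where a gap is zero. Eq. (2) contains no loss term.

## 3 OPTIMALITY OF EARLY STOPPING

Sections 3.1, 3.2 and 3.4 treat the aware case. There we assume that $\eta$ has a density bounded by some $M$ in each group.

### 3.1 OPTIMAL TRADE-OFFS

**Preliminary.** Let $F_a$ and $Q_a$ be the distribution and quantile functions of $\eta$ in group $a$, and let $Q=(Q_1,\dots,Q_K)$. The rank $U=F_A(\eta)$ is uniform in each group. For $B\subseteq[K]$, put $p(B)=\sum_{a\in B}p_a$ and $\operatorname{cut}(B)=\sum_{a\in B,b\notin B}w_{ab}$.

Give $\mathbb R^K$ the inner product $\langle q,r\rangle=\sum_ap_aq_ar_a$, and define the convex function

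$$
J(q)=\sum_{a<b}w_{ab}|q_a-q_b|.
$$

A vector $z$ belongs to $\partial J(q)$ if and only if

$$
p_az_a=\sum_{b\ne a}w_{ab}s_{ab}\quad\text{for some }s_{ab}=-s_{ba}\in\operatorname{Sign}(q_a-q_b).\tag{3}
$$

The quantile coupling is optimal for convex costs on the line. So a score $S$ with group quantile functions $r=(r_a)$ satisfies

$$
D(S)=\int_0^1J(r(u))\,du,\qquad \mathbb E|S-\eta|^k\ge\sum_ap_a\int_0^1|r_a-Q_a|^k\,du\quad(k=1,2),\tag{4}
$$

with equality when $S=r_A(U)$.

**Prediction changes.** Under a uniform threshold, the probability that replacing $\eta$ by $S$ changes a prediction is $\mathbb E|S-\eta|$. Let $B(u,\tau)=\{a:Q_a(u)>\tau\}$ be the set of groups in which rank $u$ is accepted at threshold $\tau$.

**Proposition 1.** *For $\lambda\ge0$ and $B\subseteq[K]$, the function $f_B(C)=p(B\triangle C)+\lambda\operatorname{cut}(C)$ has a smallest minimizer $b_\lambda(B)$. Moreover,*

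$$
\min_S\big\{\mathbb E|S-\eta|+\lambda D(S)\big\}=V(\lambda):=\int_0^1\!\!\int_0^1\min_Cf_{B(u,\tau)}(C)\,du\,d\tau,
$$

*and the minimum is attained by $S=\int_0^1\mathbf 1\{A\in b_\lambda(B(U,\tau))\}\,d\tau$. For $\delta>0$, the least probability of change subject to $D(S)\le\delta$ is $\sup_{\lambda\ge0}\{V(\lambda)-\lambda\delta\}$.*

*Proof.* Apply $|x-y|=\int|\mathbf 1_{x>\tau}-\mathbf 1_{y>\tau}|\,d\tau$ in Eq. (4). The objective is at least $\iint f_{B(u,\tau)}(\{a:r_a(u)>\tau\})\,du\,d\tau\ge V(\lambda)$.

For $B\subseteq B'$, submodularity of the cut gives

$$
f_B(C\cap C')+f_{B'}(C\cup C')\le f_B(C)+f_{B'}(C').
$$

Hence if $C$ minimizes $f_B$ and $C'$ minimizes $f_{B'}$, then $C\cap C'$ minimizes $f_B$. Taking $B=B'$ shows that $b_\lambda$ exists, and the general case shows that it is monotone. The sets $b_\lambda(B(u,\tau))$ therefore increase in $u$ and decrease in $\tau$. So they are almost everywhere the level sets of the quantile functions of the stated score, which attains $V(\lambda)$.

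The last claim is Lagrange duality, since the problem is convex in $r$ and constants are strictly feasible. ∎

For SPDD the cut depends only on $|C|$. A minimizer of $f_B$ is then found by reversing the decisions of the $j$ smallest groups on one side of $B$, and searching over $j$ and the side.

**Classification error.** Let $\Pi_\lambda(q)$ be the minimizer of $\frac12\|r-q\|^2+\lambda J(r)$. It is characterized by $q-\Pi_\lambda(q)\in\lambda\,\partial J(\Pi_\lambda(q))$.

**Proposition 2.** *The score $\Pi_\lambda(Q(U))_A$ is $\lambda$-optimal.*

*Proof.* Take $z\in\partial J(r)$ and $z'\in\partial J(r')$, and let $B=\{a:r_a>r'_a\}$. For $a\in B$ and $b\notin B$ we have $r_a-r_b>r'_a-r'_b$. Hence

$$
\sum_{a\in B}p_a(z_a-z'_a)=\sum_{a\in B,\,b\notin B}w_{ab}(s_{ab}-s'_{ab})\ge0.\tag{5}
$$

For $q\le q'$, apply this to $r=\Pi_\lambda(q)$ and $r'=\Pi_\lambda(q')$. It gives $\sum_{a\in B}p_a(r_a-r'_a)\le0$, so $B$ is empty. Thus $\Pi_\lambda$ preserves order. It fixes constant vectors, so the stated score lies in $[0,1]$.

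Any classifier can be replaced by one that accepts the top ranks of each group at the same rates. This keeps $\mathrm{DD}$ and does not increase $R_\tau$. If such a rule accepts rank $u$ in the groups $C(u)$, its objective is a constant plus

$$
\int_0^1\Big[\sum_{a\in C(u)}p_a(\tau-Q_a(u))+\lambda\operatorname{cut}(C(u))\Big]du.
$$

Write $Q(u)=r+\lambda z$, with $r=\Pi_\lambda(Q(u))$ and $z$ as in Eq. (3). The integrand becomes

$$
\sum_{a\in C}p_a(\tau-r_a)+\lambda\sum_{a\in C,\,b\notin C}w_{ab}(1-s_{ab}).
$$

The set $C=\{a:r_a>\tau\}$ minimizes both sums. It increases with $u$, so it defines a rule of the required form. ∎

### 3.2 WASSERSTEIN-1 GRADIENT DESCENT

By the theory of convex gradient flows (Brezis, 1973), the inclusion $\dot q\in-\partial J(q)$ has a unique Lipschitz solution from each starting point, and $J$ does not increase along it. Denote the solution by $\Phi_t(q)$. Consider the condition

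$$
\sum_{c\ne a,b}\Big|\frac{w_{ac}}{p_a}-\frac{w_{bc}}{p_b}\Big|\le w_{ab}\Big(\frac1{p_a}+\frac1{p_b}\Big)\qquad\text{for all }a\ne b.\tag{6}
$$

It always holds for $w_{ab}=p_ap_b$, because the left side vanishes. For constant weights it reads $(K-2)|p_a-p_b|\le p_a+p_b$, which is $(K-3)\max_ap_a\le(K-1)\min_ap_a$.

**Theorem 1.** *In the aware case with bounded densities, there is a unique trajectory, $S_t=\Phi_t(Q(U))_A$. It has the following properties.*

1. *If Eq. (6) holds, then $S_t$ is $t$-optimal for every $t\ge0$.*
2. *If Eq. (6) fails, there are a distribution with bounded densities and these group sizes, and a time $t$, such that $S_t$ is not $\lambda$-optimal for any $\lambda$.*
3. *For all weights, every score with $D(S)\le D(S_t)$ satisfies $\mathbb E(S_t-\eta)^2\le4\,\mathbb E(S-\eta)^2$.*
4. *For all weights and all $t\ge\max_{a\ne b}p_ap_b/w_{ab}$, we have $S_t=\sum_bp_bQ_b(U)$.*

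The score in part 4 is the SDP score of least squared error (Chzhen et al., 2020; Le Gouic et al., 2020). Descent on Wasserstein-1 distances therefore ends at the Wasserstein-2 barycenter.

The proof first shows that the descent never reorders individuals within a group. This reduces the nonconvex dynamics to one convex system for each rank.

**Lemma 1.** *The map $\Phi_t$ preserves order and the mean $\sum_ap_aq_a$, and commutes with adding constants. It does not increase the distance $\sum_ap_a|q_a-r_a|$.*

*Proof.* By Eq. (5), $\sum_ap_a(q_a-r_a)_+$ has nonpositive derivative along any two solutions. This gives the claims on order and distance. The others follow from Eq. (3). ∎

**Lemma 2.** *The family $\Phi_t(Q(U))_A$ is a trajectory, and every trajectory equals it almost surely.*

The proof is in Appendix A.

*Proof of Theorem 1.* Write $q(t)=\Phi_t(q)$, with signs $s_{ab}(t)$ as in Eq. (3). For a pair $a,b$, put $\alpha_c=w_{ac}/p_a$ and $\beta_c=w_{bc}/p_b$. Let $m$ and $n$ be the left and right sides of Eq. (6). Then $y=q_a-q_b$ satisfies

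$$
\dot y=-n\,s_{ab}-\sum_{c\ne a,b}(\alpha_cs_{ac}-\beta_cs_{bc}).\tag{7}
$$

*Part 1.* When $y>0$, we have $s_{ab}=1$ and $s_{ac}\ge s_{bc}$. Each summand in Eq. (7) is then at least $-|\alpha_c-\beta_c|$, so $\dot y\le m-n\le0$. By symmetry, $|y|$ never increases.

Consequently, two coordinates that differ at time $t$ were in the same strict order at all earlier times. It follows that

$$
\frac1t\int_0^ts_{ab}(v)\,dv\in\operatorname{Sign}(q_a(t)-q_b(t)).
$$

Hence $q-q(t)\in t\,\partial J(q(t))$, that is, $\Phi_t=\Pi_t$. Proposition 2 gives the claim.

*Part 2.* Suppose $m>n$ for the pair $a,b$. Set $q_b=\frac12$ and $q_a=\frac12+y_0$, with $y_0>0$ small. For the other groups, set $q_c=\frac14$ if $\alpha_c\ge\beta_c$, and $q_c=\frac34$ otherwise. Take $Q(u)=q+u/8$, so that $\Phi_t(Q(u))=q(t)+u/8$.

Let $t_0=y_0/(m+n)$ and $t=2t_0$. For small $y_0$, the low and high groups stay strictly below and above $a$ and $b$ up to time $t$. Eq. (7) becomes $\dot y=-m-ns_{ab}$. So $y$ crosses zero at time $t_0$, and

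$$
y_0-y(t)=(m+n)t_0+(m-n)t_0=mt.
$$

If $S_t$ were $\lambda$-optimal, it would minimize Eq. (1). By Eq. (4) and strict convexity, $q(t)=\Pi_\lambda(q)$, so $q-q(t)=\lambda z$ with $z\in\partial J(q(t))$.

Let $B$ be the set of low groups or the set of high groups, whichever is nonempty. The sum $\sum_{c\in B}p_cq_c$ moves at constant speed $\operatorname{cut}(B)$, which forces $\lambda=t$. Since $y(t)<0$, we get $y_0-y(t)=t(z_a-z_b)=(m-n)t$. This contradicts the previous display.

*Part 3.* Let $r$ be the quantile functions of $S$, and let $q_v=\Phi_v\circ Q$. Norms here are also integrated over $u$. For a.e. $v\le t$, convexity gives

$$
\tfrac12\tfrac{d}{dv}\|q_v-r\|^2\le D(S)-D(S_v)\le0.
$$

Thus $\|q_t-Q\|\le\|q_t-r\|+\|r-Q\|\le2\|r-Q\|$. Now apply Eq. (4).

*Part 4.* Let $\omega=\min_{a\ne b}w_{ab}/(p_ap_b)$. While $q(t)$ is not constant, let $B$ and $C$ index its largest and smallest coordinates. For a.e. such $t$, the derivative of $\max_aq_a-\min_aq_a$ is

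$$
-\frac{\operatorname{cut}(B)}{p(B)}-\frac{\operatorname{cut}(C)}{p(C)}\le-\omega\,(2-p(B)-p(C))\le-\omega.
$$

The initial range is at most one, so $q(t)$ is constant from time $1/\omega$ on. Its value is the conserved mean. ∎

### 3.3 DEMOGRAPHICALLY-BLIND GRADIENT DESCENT

Let $K=2$, $w_{12}=1$ and $\Delta=\Delta_{12}$. We assume:

**(C)** The conditional law of $\eta$ given $\Delta$ is almost surely atomless.

This holds, for example, if $(\eta,\Delta)$ has a joint density. With $G_t(\tau)=\mathbb E[\Delta\mathbf 1_{S_t>\tau}]$, Eq. (2) becomes

$$
\dot S_t=-\Delta\,\sigma(t,S_t),\qquad\sigma(t,\tau)\in\operatorname{Sign}G_t(\tau).
$$

Members of the same group now move at different velocities and overtake one another, so the reduction to ranks fails. We use a different observation. *The time an individual needs to reach a threshold equals the cost of flipping their decision, per unit of gap removed.* A threshold that admits individuals in order of arrival therefore takes the cheapest flips first.

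**One threshold.** Let $\varepsilon(\tau)\in\{-1,0,1\}$ be the sign of $G_0(\tau)$. Define the arrival time

$$
\theta_\tau=\varepsilon(\tau)\,(\eta-\tau)/\Delta,
$$

with $\theta_\tau=0$ when $\Delta=0$. Suppose $\varepsilon(\tau)\neq0$, and flip the decision $\mathbf 1_{\eta>\tau}$ on an event $C\subseteq\{\Delta\ne0\}$. Then

$$
R_\tau\text{ rises by }\mathbb E[\,|\Delta||\theta_\tau|\,;C],\qquad\varepsilon(\tau)\cdot\text{gap falls by }\mathbb E[\,|\Delta|\operatorname{sign}\theta_\tau\,;C].\tag{8}
$$

Let $T^\circ(\tau)$ be the least $t\ge0$ with

$$
\mathbb E[\,|\Delta|\,;\,0<\theta_\tau\le t]=|G_0(\tau)|.
$$

It is finite. Indeed, the left side is continuous in $t$ by (C), and its limit is at least $\mathbb E[|\Delta|\operatorname{sign}\theta_\tau]=2|G_0(\tau)|$.

The next lemma is the known form of the optimal classifier (Menon and Williamson, 2018), in our notation.

**Lemma 3.** *The almost surely unique minimizer of $R_\tau+\lambda\,\mathrm{DD}$ flips the decisions on $\{0<\theta_\tau\le\min(\lambda,T^\circ(\tau))\}$.*

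*Proof.* With $\psi=\varepsilon(\tau)\min(\lambda,T^\circ(\tau))$,

$$
R_\tau(g)+\lambda|\mathbb E\Delta g|\ge\text{const}+\mathbb E[(\tau-\eta+\psi\Delta)g].
$$

By (C), the right side is uniquely minimized by $\mathbf 1_{\eta-\psi\Delta>\tau}$, which is the stated rule. Its gap has sign $\varepsilon(\tau)$ if $\lambda<T^\circ(\tau)$, and is zero otherwise. In both cases it attains equality. ∎

Let $g^*_\tau$ be this rule for $\lambda\ge T^\circ(\tau)$. It is the optimal fair classifier at cost $\tau$. Following Divol and Gaucher (2024), we call the problem **nested** if $g^*_\tau\ge g^*_{\tau'}$ almost surely whenever $\tau<\tau'$.

For example, suppose $\eta=\xi+\Delta\psi(\xi)$, where $\xi$ is a function of $X$, $\mathbb E[\Delta\mid\xi]=0$, and $\tau\mapsto\tau+\Delta\psi(\tau)$ is almost surely strictly increasing. Then $\mathbf 1_{\xi>\tau}=\mathbf 1_{\eta-\psi(\tau)\Delta>\tau}$ is fair and minimizes a Lagrangian. It equals $g^*_\tau$, so the problem is nested.

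**Barriers.** A *barrier* is a lower semicontinuous function $T:\mathbb R\to[0,\infty]$ that vanishes exactly where $G_0$ does. The function $T^\circ$ is a barrier, because by (C) the set

$$
\{(t,\tau):t<T^\circ(\tau)\}=\big\{(t,\tau):G_0(\tau)\,\mathbb E[\Delta\mathbf 1_{\eta-t\varepsilon(\tau)\Delta>\tau}]>0\big\}
$$

is open in $[0,\infty)\times\mathbb R$.

Call an individual *mobile* if $\varepsilon(\eta)\Delta\ne0$. Define the free path and its hitting time by

$$
\ell(t)=\eta-t\,\varepsilon(\eta)\Delta,\qquad\zeta_T=\inf\{t\ge0:t\ge T(\ell(t))\}.
$$

For a mobile individual, $0<\zeta_T\le1/|\Delta|$.

An individual is *blocked at $\tau$* if $g^*_\tau$ flips their decision but their free path does not pass $\tau$ before time $\zeta_{T^\circ}$. Put

$$
\kappa(\tau)=\mathbb E[\,|\Delta|\,;\text{ blocked at }\tau].
$$

**Theorem 2.** *In the blind case with two groups, assume (C). Then a trajectory exists, and every trajectory has the following properties.*

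1. *For every $\tau$, the gap $|G_t(\tau)|$ is nonincreasing in $t$. Almost every path is monotone and stays in $[0,1]$.*
2. *We have $D(S_t)\le1/(8t)$, and $S_t$ converges almost surely to a score satisfying SDP.*
3. *For all $t$ and $\tau$, the classifier $\mathbf 1_{S_t>\tau}$ is within $t\kappa(\tau)$ of the minimum of $R_\tau+t\,\mathrm{DD}$.*

*Moreover, the following are equivalent:*

* *(a) the problem is nested;*
* *(b) the trajectory is unique, and $S_t$ is $t$-optimal for every $t\ge0$;*
* *(c) for every $\lambda\ge0$, some blind score is $\lambda$-optimal.*

*Proof.* Existence is proved in Appendix B. Fix a trajectory.

*Gaps shrink.* Paths are continuous and laws are atomless, so $G$ is jointly continuous. If $G_t(\tau)>0$, then $\sigma=1$ near $(t,\tau)$. At nearby times, individuals with $\Delta>0$ can cross $\tau$ only downwards, and those with $\Delta<0$ only upwards. So $G_\cdot(\tau)$ is locally nonincreasing where it is positive. Likewise, it is locally nondecreasing where it is negative. Hence $|G_t(\tau)|=\varepsilon(\tau)G_t(\tau)$, and this is nonincreasing in $t$.

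*No movement is wasted.* Define a signed measure on bounded time intervals by

$$
j(E)=\mathbb E\int\mathbf 1_E(v,S_v)\,\Delta^2\sigma(v,S_v)\,dv.
$$

Since $\Delta^2\sigma=-\Delta\dot S$, a change of variables along each path gives

$$
j\big((r,t]\times B\big)=\int_B\big(G_r(\tau)-G_t(\tau)\big)\,d\tau
$$

for every Borel set $B$. So $j$ is nonnegative on $\{\varepsilon=1\}$, nonpositive on $\{\varepsilon=-1\}$, and zero on $\{\varepsilon=0\}$. Computing its total variation from the two displays gives

$$
\mathbb E\int_0^t|\Delta||\dot S_v|\,dv=\int|G_0-G_t|\,d\tau.
$$

Let $C_t(\tau)$ be the event $\mathbf 1_{S_t>\tau}\ne\mathbf 1_{\eta>\tau}$. Then

$$
\int|G_0-G_t|\,d\tau\le\int\mathbb E[\,|\Delta|\,;C_t(\tau)]\,d\tau=\mathbb E\big[|\Delta||S_t-\eta|\big]\le\mathbb E\int_0^t|\Delta||\dot S_v|\,dv.
$$

Both inequalities must be equalities. The second shows that paths are monotone. The first, with continuity in $\tau$, shows that

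$$
\mathbb E[\,|\Delta|\,;C_t(\tau)]=|G_0(\tau)|-|G_t(\tau)|\quad\text{for every }\tau.\tag{9}
$$

Thus no decision is flipped where $G_0(\tau)=0$, and in particular $S_t\in[0,1]$. This proves part 1.

Where $G_0(\tau)\neq0$, Eqs. (8) and (9) force $\theta_\tau>0$ on $C_t(\tau)$. Since $|\dot S|\le|\Delta|$, almost surely

$$
C_t(\tau)\subseteq\{0<\theta_\tau\le t\}.\tag{10}
$$

*Convergence.* The function $G_t$ is continuous, of bounded variation and compactly supported, and $dG_t(\tau)=-\mathbb E[\Delta;S_t\in d\tau]$. The variation of such a function gives no mass to a level set, so $\sigma\,dG_t=d|G_t|$. Therefore, for a.e. $t$,

$$
\frac{d}{dt}\,\frac12\,\mathbb E\big(S_t-\tfrac12\big)^2=\int\big(\tau-\tfrac12\big)\,d|G_t|(\tau)=-D(S_t).
$$

Hence $tD(S_t)\le\int_0^tD(S_v)\,dv\le\frac18$. Bounded monotone paths converge, and $D$ is continuous in $L^1$. This proves part 2.

*Regret.* By Eqs. (9) and (10), $G_t(\tau)\ne0$ whenever $t<T^\circ(\tau)$. So $\sigma=\varepsilon$ on that open set, and almost every mobile individual follows their free path until $\zeta_{T^\circ}$. By monotonicity, they never cross back over a threshold they have passed.

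Let $C^*$ be the flip set of Lemma 3 for $\lambda=t$. Almost every individual in $C^*\setminus C_t(\tau)$ is then blocked at $\tau$. Neither flip set reverses the sign of the gap. By Eqs. (8) and (10), the excess objective is

$$
\mathbb E\big[|\Delta|\,(t-\theta_\tau)(\mathbf 1_{C^*}-\mathbf 1_{C_t(\tau)})\big]\le t\,\mathbb E[\,|\Delta|\,;C^*\setminus C_t(\tau)]\le t\kappa(\tau).
$$

This proves part 3.

*Equivalence.* Lemma 6 in Appendix B shows that nestedness gives $\kappa\equiv0$. Every trajectory is then $t$-optimal by part 3. Lemma 3 determines all its level sets, so it is unique. Thus (a) implies (b), and (b) clearly implies (c).

Assume (c), and fix $\tau<\tau'$ in $[0,1]$. For $\lambda\ge\max(T^\circ(\tau),T^\circ(\tau'))$, Lemma 3 shows that $g^*_\tau$ and $g^*_{\tau'}$ are thresholds of one score, so they are ordered. Outside $[0,1]$ the rules $g^*_\tau$ are constant. This gives (a). ∎

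**Remark 1.** Apart from (C), the proof uses only that $\Delta$ is bounded and has mean zero. It therefore also covers the gap in true positive rates, or the gap in false positive rates, with the corresponding $\Delta$.

**Remark 2.** The descent may start from another score $S_0$ that satisfies the same regularity assumptions. The theorems then apply with $S_0$ in place of $\eta$. At every time and threshold, this adds at most $\mathbb E|S_0-\eta|$ to the true excess of $R_\tau+t\,\mathrm{DD}$.

### 3.4 GENERALIZATION

We return to the aware case, with $\eta$ and the $p_a$ known. Let $\hat F_a$ and $\hat Q_a$ be the empirical distribution and quantile functions of $N_a$ independent scores from group $a$, with $\hat Q_a(0)=0$. Define the estimated path by $\hat S_t=\Phi_t\big(\hat Q(\hat F_A(\eta))\big)_A$.

**Lemma 4.** *With the outer expectation taken over the sample,*

$$
\mathbb E\,\sup_{t\ge0}\,\mathbb E_Z|\hat S_t-S_t|\le4\sum_a\frac{p_a}{\sqrt{N_a}}.
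$$

*Proof.* Let $\delta_a=\|\hat F_a-F_a\|_\infty$. The function $h(u)=\Phi_t(\hat Q(u))_a$ is nondecreasing with values in $[0,1]$; extend it by constants. In group $a$, replacing $\hat F_a(\eta)$ by $U$ costs at most $\int_0^1[h(u+\delta_a)-h(u-\delta_a)]\,du\le2\delta_a$.

By Lemma 1, replacing $\hat Q$ by $Q$ then costs at most $\sum_ap_a\int|\hat Q_a-Q_a|\le\sum_ap_a\delta_a$. The total is at most $3\sum_ap_a\delta_a$, for all $t$. Finally, the inequality $\mathbb P(\delta_a>x)\le2e^{-2N_ax^2}$ (Massart, 1990) gives $\mathbb E\delta_a\le\sqrt{\pi/(2N_a)}$. ∎

For $N_a=p_aN$, the bound is at most $4\sqrt{K/N}$, regardless of the size of the smallest group.

## 4 RELATED WORK

Three lines of work are relevant.

The first describes optimal fair predictors. Chzhen et al. (2020) and Le Gouic et al. (2020) found the aware SDP score of least squared error. Gaucher et al. (2023) showed that its thresholds are optimal fair classifiers. Chzhen and Schreuder (2022) found the frontier for a Wasserstein-2 measure of unfairness, and Wang et al. (2026) study regression under approximate parity. Single classification problems are treated by Menon and Williamson (2018), Xian et al. (2023) and Hou and Zhang (2024). The closest work to Theorem 2 is that of Divol and Gaucher (2024). They introduced nestedness and showed that it decides whether the optimal blind fair score yields optimal classifiers. Our contribution is to show that descent on the penalty alone attains such optima, along the entire frontier.

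The second line designs algorithms. Jiang et al. (2019) descend distances to a barycenter within a logistic model. Shilova et al. (2026) use a Wasserstein-2 penalty in gradient boosting, a practical form of descent in function space. Chzhen et al. (2024) post-process blind scores by solving a discretized convex dual.

The third line compares flows with regularization paths for convex functionals. Total variation flow and regularization agree in one dimension (Steidl et al., 2004), and Bungert et al. (2021) study general one-homogeneous functionals. Paths along which merged coordinates never split appear in Hocking et al. (2011) and Bach (2011), and with product weights in Chiquet et al. (2017). Our finite-dimensional identity $\Phi_t=\Pi_t$ is an instance of this phenomenon. Propositions 1 and 2 adapt the level-set arguments of Chan and Esedoḡlu (2005) and Chambolle (2005). These results do not apply directly to $D$, which is not convex in the score. Our construction of blind trajectories borrows barriers, and the idea of taking their limits, from Root (1969).

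## 5 CONCLUSIONS

We identified when stopping Wasserstein-1 gradient descent at time $t$ is the same as solving the fair classification problem with penalty $t$ at every threshold. In the aware case with bounded densities, this holds for all distributions exactly under Eq. (6), which weighting by group sizes always ensures. In the blind case with two groups and condition (C), it holds whenever any family of scores has this property. Blind descent with more than two groups, and descent within a restricted model class, remain open.

# Appendix

## A Preservation of Ranks

*Proof of Lemma 2.* Let $q_t=\Phi_t\circ Q$. The density bound gives $Q(u')\ge Q(u)+(u'-u)/M$ in every coordinate, for $u'>u$. By Lemma 1, the same holds for $q_t$. So $q_{t,a}$ is the quantile function of a law with density at most $M$. Denote its distribution function by $F_{t,a}$. Then $F_{t,a}(q_{t,a}(u))=u$.

*Existence.* Choose Borel signs $s_{ab}(t,u)$ that represent $-\dot q_t(u)$ as in Eq. (3), for instance those of least norm. Let $\sigma_{ab}(t,\tau)$ be the sign of the gap $F_{t,b}(\tau)-F_{t,a}(\tau)$ when this is nonzero, and $s_{ab}(t,F_{t,a}(\tau))$ otherwise.

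At $\tau=q_{t,a}(u)$, a nonzero gap has the sign of $q_{t,a}(u)-q_{t,b}(u)$. So $\sigma_{ab}(t,q_{t,a}(u))=s_{ab}(t,u)$ in all cases, and Eq. (2) holds.

*Uniqueness of the laws.* Let $S_t$ be any trajectory, with group quantile functions $r_t$ and within-group rank $U_t$. Fix $t$, and let $u$ be a continuity point of $r_t$.

If $r_{t,a}(u)>r_{t,b}(u)$, the gap between $a$ and $b$ is positive at both of these values. If the two values coincide, $\sigma_{ab}$ and $\sigma_{ba}$ are evaluated at the same point. In either case, the numbers $\sigma_{ab}(t,r_{t,a}(u))$ are admissible signs in Eq. (3). Hence $\dot S_t=-z_t(U_t)_A$, with $z_t(u)\in\partial J(r_t(u))$.

The function $e(t)=\int\|r_t-q_t\|^2du$ is locally Lipschitz. By optimality of the quantile coupling,

$$
e(t+h)\le\mathbb E\big(S_{t+h}-q_{t+h,A}(U_t)\big)^2,
$$

with equality at $h=0$. Differentiating at $h=0$ and using monotonicity of $\partial J$, we get for a.e. $t$

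$$
e'(t)\le-2\int\langle z_t+\dot q_t,\;r_t-q_t\rangle\,du\le0.
$$

Since $e(0)=0$, we conclude that $r_t=q_t$.

*Uniqueness of the paths.* In group $a$, Eq. (2) has the form $\dot S_t=v(t,S_t)$ with $v$ bounded. The function $F(t,\tau)=F_{t,a}(\tau)$ is Lipschitz in both variables. Differentiating $\mathbb E[\varphi(S_t)\mid A=a]$ for smooth $\varphi$ gives $\partial_tF+v\,\partial_\tau F=0$ almost everywhere.

Each $S_t$ has a density. So for almost every path and a.e. $t$, the function $F$ is differentiable at $(t,S_t)$ and satisfies this equation there. The Lipschitz function $t\mapsto F(t,S_t)=U_t$ therefore has derivative zero. Thus $U_t=U$ and $S_t=q_{t,A}(U)$. ∎

## B Barriers

Throughout this appendix we assume (C). The first lemma says that a free path almost never touches a barrier without entering it.

**Lemma 5.** *For every barrier $T$ there is a countable set $\mathcal N$, containing a dense subset of $\{G_0=0\}$, such that for almost every mobile individual*

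$$
\zeta_T=\inf\{t>0:\ell(t)\in\mathcal N,\ t>T(\ell(t))\}.
$$

*Proof.* Call $t$ *strict* if $t>T(\ell(t))$. Every strict time is at least $\zeta_T$. Put $v=\varepsilon(\eta)\Delta$ and $f_v(\tau)=\tau/v+T(\tau)$. Then

$$
t-T(\ell(t))=\eta/v-f_v(\ell(t)).
$$

This is negative before $\zeta_T$, and nonnegative at $\zeta_T$ by lower semicontinuity. Recall that $\zeta_T>0$. If $\zeta_T$ is not the infimum of the strict times, then $\eta/v$ is a local minimum value of $f_v$.

A function on the line has only countably many local minimum values, since each is its infimum over a rational interval. Given $\Delta$, there are two choices of $v$, so $\eta$ must lie in a countable set. By (C), this has probability zero.

Choose $\mathcal N$ so that the points $(\tau,T(\tau))$, $\tau\in\mathcal N$, are dense in the finite part of the graph of $T$. Every strict time is then a limit of strict times with $\ell(t)\in\mathcal N$. Enlarging $\mathcal N$ by a countable dense subset of $\{G_0=0\}$ preserves the formula. ∎

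**Lemma 6.** *If the problem is nested, then $\kappa(\tau)=0$ for every $\tau$.*

*Proof.* Take $\mathcal N$ from Lemma 5 for $T^\circ$. Consider an individual flipped by $g^*_\tau$, say with $\eta>\tau$; the other case is symmetric. Almost surely $0<\theta_\tau<T^\circ(\tau)$. By nestedness, they are almost surely also flipped at every $\tau'\in\mathcal N\cap(\tau,\eta)$.

Nobody is flipped at a zero of $G_0$, so $G_0$ has no zero in $(\tau,\eta)$. Only countably many zeros are isolated from the left, so almost surely $G_0(\eta)\ne0$ as well. The individual is therefore mobile, and their free path reaches each $\tau'\in[\tau,\eta)$ at time $\theta_{\tau'}$.

We have $\theta_{\tau'}\le T^\circ(\tau')$ for all $\tau'\in\mathcal N\cap(\tau,\eta)$, so Lemma 5 gives $\zeta_{T^\circ}\ge\theta_\tau$. Equality is impossible because $\theta_\tau<T^\circ(\tau)$. The individual is not blocked. ∎

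**Lemma 7.** *A blind trajectory exists.*

*Proof. A system of gates.* Place gates at the zeros of $G_0$, closed from time zero. Place open gates at the finitely many multiples of $1/n$ where $G_0\ne0$. Mobile individuals follow their free paths and stop on reaching a closed gate. The others stay where they are.

Let $\gamma^n_t(\tau)$ be $|G_0(\tau)|$ minus the $|\Delta|$-weighted mass that has passed gate $\tau$ by time $t$. The gate closes when $\gamma^n_t(\tau)$ reaches zero. Arrival times are atomless, so $\gamma^n_t(\tau)$ is continuous in $t$ and nonnegative. There are finitely many closings, so the positions $S^n_t$ are well defined. No gate $\tau$ closes before $T^\circ(\tau)$.

The number $\varepsilon(\tau)\gamma^n_t(\tau)$ is the gap at $\tau$ when individuals stopped there are counted on the side they came from. Hence, for gates $\tau<\tau'$,

$$
|\gamma^n_t(\tau)-\gamma^n_t(\tau')|\le\mathbb E\big[\,|\Delta|\,;S^n_t\in[\tau,\tau']\big].\tag{11}
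$$

*Passing to the limit.* Let $\Gamma_n$ be the closed set of pairs $(t,\tau)$ such that $\tau$ is a closed gate at time $t$. Along a subsequence, $\Gamma_n$ converges in the Kuratowski sense to a closed set $\Gamma$. This means that $\Gamma$ contains all cluster points of sequences drawn from the $\Gamma_n$, and that each point of $\Gamma$ is the limit of such a sequence.

The set $\Gamma$ is closed under increasing $t$, is contained in $\{t\ge T^\circ(\tau)\}$, and contains $(0,\tau)$ whenever $G_0(\tau)=0$. So $\Gamma=\{t\ge T(\tau)\}$ for a barrier $T$.

Let $\zeta_n$ be the stopping time of a mobile individual in the $n$-th system. The property of cluster points gives $\liminf\zeta_n\ge\zeta_T$. Conversely, suppose $t>T(\ell(t))$, and take $(t_n,\tau_n)\in\Gamma_n$ converging to $(T(\ell(t)),\ell(t))$. The free path reaches $\tau_n$ at a time tending to $t$, which eventually exceeds $t_n$. So $\limsup\zeta_n\le t$.

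By Lemma 5, $\zeta_n\to\zeta_T$ almost surely. Thus $S^n_t\to S_t:=\ell(\min(t,\zeta_T))$ almost surely, uniformly in $t$.

*No atoms.* Fix $\tau_0$ and let $t_0=T(\tau_0)$. For $t\le t_0$, the event $S_t=\tau_0$ implies $\ell(t)=\tau_0$, which has probability zero by (C).

Now suppose $t>t_0$, and put

$$
m(\delta)=\mathbb E\big[\,|\Delta|\,;|S_{t_0}-\tau_0|\le2\delta\big].
$$

By the previous case, $m(\delta)\to0$ as $\delta\to0$. Take $(t_n,\tau_n)\in\Gamma_n$ converging to $(t_0,\tau_0)$, and gates $\tau_n^\pm\to\tau_0\pm\delta$. Since $\gamma^n_{t_n}(\tau_n)=0$, Eq. (11) gives

$$
\limsup_n\gamma^n_{t_n}(\tau_n^\pm)\le m(\delta).
$$

The quantity $\gamma^n_{t_n}(\tau_n^\pm)$ bounds the weighted mass that passes gate $\tau_n^\pm$ after time $t_n$. An individual with $S_t=\tau_0$ and $|S_{t_0}-\tau_0|>2\delta$ passes one of these two gates after $t_n$, for all large $n$. Fatou's lemma gives $\mathbb E[\,|\Delta|\,;S_t=\tau_0]\le3m(\delta)$, which tends to zero. Individuals with $\Delta=0$ keep the atomless score $\eta$. So $S_t$ is atomless.

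*The equation.* Because $S_t$ is atomless, $\varepsilon(\tau_n)\gamma^n_{t_n}(\tau_n)\to G_t(\tau)$ whenever $t_n\to t$ and the gates $\tau_n$ tend to $\tau$. Therefore $\varepsilon(\tau)G_t(\tau)\ge0$ everywhere, and $G_t(\tau)=0$ on $\Gamma$.

Set $\sigma=0$ on $\Gamma$ and $\sigma=\varepsilon$ elsewhere. Then $\sigma(t,\tau)\in\operatorname{Sign}G_t(\tau)$. A mobile individual has velocity $-\Delta\,\varepsilon(S_t)$ before $\zeta_T$, and rests in $\Gamma$ afterwards. Every other individual has $\Delta=0$ or lies in $\Gamma$ from the start. So $\dot S_t=-\Delta\,\sigma(t,S_t)$ for a.e. $t$. ∎
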